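# Adaptive Monte Carlo Method: An Elementary Proof of the Limit Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Arouna's limit theorem for adaptive Monte Carlo estimators. The integrand depends on a parameter computed from past samples. Its mean is assumed to be unaffected by these parameter values, and its second and fourth moments to be continuous at a point $\theta^*$. The strong law then holds on the event where the parameter tends to $\theta^*$. When this event has probability one, the central limit theorem holds, and so does its studentized form if the limiting variance is positive. The proof resets the parameter to $\theta^*$ whenever the fourth moment is too large, after which two telescoping sums suffice. It uses no stopping time, maximal inequality or Lindeberg condition, and it quotes no martingale limit theorem.

KEY WORDS: Adaptive Monte Carlo methods, variance reduction, importance sampling, strong law of large numbers, central limit theorem.

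## 1 Introduction

An expectation can often be written as $\mathbb E[g(\theta,Z)]$ for a whole family of parameters $\theta$, some of which give a much smaller variance than others. An adaptive Monte Carlo method learns a good parameter from the same samples that it averages, so the terms of the average are dependent. Arouna [1, Theorem 2] showed that, under moment conditions and for a convergent parameter, the estimator still obeys a strong law and a central limit theorem, with the usual confidence intervals.

The proof in [1] computes the brackets of two martingales, checks Lindeberg's condition by expanding a fourth power, and quotes the martingale strong law and central limit theorem. The shortest treatment we know is that of Lapeyre and Lelong [7, Section 2]. They localize by stopping times and quote the corresponding theorems for locally square integrable martingales. Delyon and Portier [4] obtain a related central limit theorem from [6, Corollary 3.1]. In each case the limit theory is imported, together with the maximal inequalities, truncations and stopping arguments on which it rests.

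In this paper we show that Arouna's theorem does not need that theory. Replace the parameter by its limit $\theta^*$ at each step where the fourth moment exceeds a fixed level. On a convergent path only finitely many terms change. On *every* path, the modified terms have the right conditional mean and uniformly bounded conditional moments. For such terms the strong law follows from one application of the Cauchy–Schwarz inequality, and the central limit theorem from the same Taylor expansion as in the independent case. Besides basic integration and Cesàro's lemma, we use only Lévy's continuity theorem and Slutsky's lemma.

Section 2 proves the two elementary limit results. Section 3 states Arouna's theorem and deduces it from them. Section 4 checks its hypotheses for Gaussian importance sampling.

## 2 Two elementary limit theorems

We write $\|\cdot\|_p$ for the norm of $\mathrm L^p(\mathbb P)$, and $\mathcal N(0,0)$ for the point mass at $0$.

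**Theorem 1.** *Let $(X_k)_{k\ge1}$ be real random variables adapted to a filtration $(\mathcal F_k)_{k\ge 0}$, with $\mathbb E[X_k\mid\mathcal F_{k-1}]=0$ and $\|X_k\|_2\le c$ for all $k$. Put $M_n=X_1+\dots+X_n$ and $M_0=0$.*

1. *We have $M_n/n\to0$ almost surely.*

2. *Suppose also that $\mathbb E|X_k|^3\le b$ for all $k$ and that, for some constant $\sigma\ge0$,*
$$\delta_k:=\mathbb E\,\big|\,\mathbb E[X_k^2\mid\mathcal F_{k-1}]-\sigma^2\big|\longrightarrow0 .$$
*Then $M_n/\sqrt n\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2)$.*

**Proof.** *Part 1.* The $X_k$ are orthogonal, so $A_n=M_n/n$ satisfies $\|A_n\|_2\le c/\sqrt n$. Since $A_{n+1}-A_n=(X_{n+1}-A_n)/(n+1)$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,|A_{n+1}^2-A_n^2|\le\|A_{n+1}-A_n\|_2\,\|A_{n+1}+A_n\|_2\le\frac{2c}{n}\cdot\frac{2c}{\sqrt n}.$$
The right side is summable. Hence $\sum_n|A_{n+1}^2-A_n^2|<\infty$ a.s., and $A_n^2$ converges a.s. As $\mathbb E A_n^2\to0$, the limit is $0$ by Fatou's lemma.

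*Part 2.* Fix $t\in\mathbb R$ and an integer $n>\sigma^2t^2$. Put $u=t/\sqrt n$, $\rho=1-\sigma^2u^2/2\in[0,1]$ and $f_k=\mathbb E\,e^{iuM_k}$. By Taylor's formula,
$$e^{iuX_k}-\rho=iuX_k-\frac{u^2}{2}(X_k^2-\sigma^2)+R_k,\qquad |R_k|\le\frac{|uX_k|^3}{6}.$$
Multiply by $e^{iuM_{k-1}}$ and take expectations, conditioning first on $\mathcal F_{k-1}$. The linear term vanishes, leaving
$$|f_k-\rho f_{k-1}|\le \frac{u^2\delta_k}{2}+\frac{b|u|^3}{6}.$$
Since $f_0=1$, it follows that
$$|f_n-\rho^n|=\Big|\sum_{k=1}^n\rho^{\,n-k}(f_k-\rho f_{k-1})\Big|\le\frac{t^2}{2n}\sum_{k=1}^n\delta_k+\frac{b|t|^3}{6\sqrt n}.\tag{1}$$
As $n\to\infty$, the right side tends to $0$ and $\rho^n\to e^{-\sigma^2t^2/2}$. Lévy's continuity theorem concludes the proof. ∎

**Remark 2.1.** Both statements are classical. Part 1 is a case of Rajchman's 1932 strong law for uncorrelated variables (see [9]), which is usually proved by passing to the subsequence of squares and filling the gaps. We do not know a reference for the proof above, but controlling $F^2$ through $\int|FF'|$ is a familiar device in analysis, as in Gallagher's lemma [5]. Part 2 is the standard telescoping of characteristic functions. Its use for dependent variables goes back to Lévy [8]; see also [2].

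## 3 The framework

Let $(Z_n)_{n\ge0}$ be independent copies of a random vector $Z$ in $\mathbb R^d$, and let $\mathcal F_n=\sigma(Z_0,\dots,Z_n)$. Let $g:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be a Borel function, and write $s_p(x)=\mathbb E[g^p(x,Z)]$. Fix a point $\theta^*\in\mathbb R^d$ and a sequence $(\theta_n)_{n\ge0}$ of random vectors in $\mathbb R^d$. We assume the following.

**(A)** $g(x,Z)\in\mathrm L^4(\mathbb P)$ for every $x$, and $s_1(\theta_n)=s_1(\theta^*)$ a.s. for every $n$.

**(B)** The functions $s_2$ and $s_4$ are continuous at $\theta^*$.

**(C)** For every $n$, $\theta_n$ is $\mathcal F_n$-measurable.

**Remark 3.1.** These are the hypotheses of [1] with two requirements dropped: the continuity of $s_3$, and the existence of constants $C_n$ with $s_4(\theta_n)\le C_n$. In [1] the equality in (A) is written $\mathbb E[g(\theta_n,Z)]=\mathbb E[g(\theta^*,Z)]$. The expectation there bears on $Z$ alone, as its use in the proof shows.

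Set $\Gamma^*=\{\theta_n\to\theta^*\}$, $m=s_1(\theta^*)$, $\sigma^2=s_2(\theta^*)-m^2=\operatorname{var}[g(\theta^*,Z)]$, and
$$S_n=\frac1n\sum_{k=1}^n g(\theta_{k-1},Z_k),\qquad \sigma_n^2=\frac1n\sum_{k=1}^n g^2(\theta_{k-1},Z_k)-S_n^2 .$$

**Theorem 2** (Arouna). *Assume (A), (B) and (C).*

1. *Almost surely on $\Gamma^*$, we have $S_n\to m$ and $\sigma_n^2\to\sigma^2$.*

2. *If $\mathbb P(\Gamma^*)=1$, then $\sqrt n\,(S_n-m)\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2)$.*

3. *If $\mathbb P(\Gamma^*)=1$ and $\sigma>0$, then $\sqrt n\,(S_n-m)/\sigma_n\xrightarrow{\mathcal L}\mathcal N(0,1)$, whatever value the quotient is given on $\{\sigma_n=0\}$.*

**Proof.**

*Stage 1: resetting the parameter.* Let $K=s_4(\theta^*)+1$, and define
$$\theta_n'=\begin{cases}\theta_n&\text{if } s_4(\theta_n)\le K,\\ \theta^*&\text{otherwise,}\end{cases}\qquad\qquad G_k=g(\theta'_{k-1},Z_k).$$
The vector $\theta'_{k-1}$ is $\mathcal F_{k-1}$-measurable, and $Z_k$ is independent of $\mathcal F_{k-1}$. Thus Fubini's theorem and (A) give
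$$\mathbb E\,G_k^4=\mathbb E\,s_4(\theta'_{k-1})\le K,\qquad \mathbb E[G_k\mid\mathcal F_{k-1}]=s_1(\theta'_{k-1})=m,\qquad \mathbb E[G_k^2\mid\mathcal F_{k-1}]=s_2(\theta'_{k-1})\le\sqrt K. \tag{2}$$
On $\Gamma^*$, (B) shows that $\theta_n'=\theta_n$ for all large $n$. Hence, on $\Gamma^*$, we have $s_2(\theta_n')\to s_2(\theta^*)$ and
$$\frac1{\sqrt n}\sum_{k=1}^n\big[g^p(\theta_{k-1},Z_k)-G_k^p\big]\longrightarrow0\qquad(p=1,2),\tag{3}$$
because only finitely many summands are nonzero.

*Stage 2: the strong laws.* For $p=1,2$, take $X_k=G_k^p-s_p(\theta'_{k-1})$. By (2), these variables are conditionally centered and $\|X_k\|_2\le\|G_k^p\|_2\le K^{p/4}$. Part 1 of Theorem 1 gives
$$\frac1n\sum_{k=1}^nG_k^p-\frac1n\sum_{k=1}^n s_p(\theta'_{k-1})\longrightarrow0\quad\text{a.s.}$$
Almost surely on $\Gamma^*$, the second average tends to $s_p(\theta^*)$ by Cesàro's lemma. Together with (3), this proves assertion 1.

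*Stage 3: the central limit theorems.* Suppose that $\mathbb P(\Gamma^*)=1$, and take $X_k=G_k-m$. By (2), $\|X_k\|_3\le K^{1/4}+|m|$ and
$$\mathbb E[X_k^2\mid\mathcal F_{k-1}]-\sigma^2=s_2(\theta'_{k-1})-s_2(\theta^*).$$
The right side is uniformly bounded and tends to $0$ a.s., hence in $\mathrm L^1$. Part 2 of Theorem 1, together with (3) and Slutsky's lemma, proves assertion 2. Since $\sigma_n\to\sigma$ a.s., Slutsky's lemma also gives assertion 3 when $\sigma>0$. ∎

**Remark 3.2.** The condition $\sigma>0$ is left implicit in Theorem 2 of [1], although it is a hypothesis of the martingale theorem quoted there. Assertions 1 and 2 do not need it, but assertion 3 is false without it. Indeed, let $Z$ be standard Gaussian and $g(x,z)=x\cdot z$. Take for $\theta_0$ a fixed unit vector, and let $\theta_n=\theta^*=0$ for $n\ge1$. For $n\geq 2$ the quotient in assertion 3 then equals $\pm\sqrt{n/(n-1)}$.

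**Remark 3.3.** The sequence $(\theta_n')$ depends on the unknown $\theta^*$, but it appears only in the proof and the estimator is unchanged. Altering finitely many terms is the old idea of equivalent sequences (see [3, Section 5.2]). Here it is applied to the parameter rather than to the summand. Truncating the summand would disturb its conditional mean, and stopping the process would discard all later terms. Resetting the parameter does neither.

**Remark 3.4.** The same proof gives the central limit theorem under the weaker moment condition of [7, Theorem 2.3]. Replace the conditions on fourth moments by the assumption that $\mathbb E|g(x,Z)|^q$ is finite for all $x$ and bounded near $\theta^*$, for some $q\in(2,3]$. Perform the reset when this moment exceeds its bound near $\theta^*$, and use $|R_k|\le|uX_k|^q$. The last term of (1) becomes $O(n^{1-q/2})$, and assertion 2 follows as before.

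## 4 Applications

The motivating example in [1] is importance sampling by a change of drift. Let $Z\sim\mathcal N(0,I_d)$, let $\varphi:\mathbb R^d\to\mathbb R$ be a Borel function, such as a discounted payoff, and put
$$g(x,z)=\varphi(z+x)\,e^{-x\cdot z-|x|^2/2}.$$
For completeness we include the verification of the hypotheses, which follows [1, Proposition 4.1]; compare [7, Section 5].

**Proposition 4.1.** *Suppose that $\mathbb E|\varphi(Z)|^{r}<\infty$ for some $r>4$. Then (A) and (B) hold for every $\theta^*$ and every sequence $(\theta_n)$, with $m=\mathbb E[\varphi(Z)]$. Theorem 2 therefore applies to every adapted sequence of drifts.*

**Proof.** For $p=1,2,4$, the change of variables $y=z+x$ gives
$$s_p(x)=\mathbb E\Big[\varphi^p(Z)\,e^{(p-1)(|x|^2/2-x\cdot Z)}\Big].$$
For $|x|\le R$, the integrand is dominated by $|\varphi(Z)|^p e^{3R^2/2+3R|Z|}$, which is integrable by Hölder's inequality. So each $s_p$ is finite, and continuous by dominated convergence. Finally, $s_1$ is constantly equal to $\mathbb E[\varphi(Z)]$. ∎

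## 5 Conclusion

Arouna's theorem follows from one predictable modification of the parameter and two telescoping sums. The sum of the increments of $A_n^2$ gives the strong laws for the estimator and for its empirical variance. The sum of the differences $f_k-\rho f_{k-1}$ gives the central limit theorem when the parameter converges almost surely. The modification supplies all the uniform moment bounds that these two sums require, which is why the general limit theory of martingales is not needed.
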